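\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{e}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Sharp Gaussian Measurement Thresholds for Partial Gradient Optimal Thresholding of Flat Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial gradient optimal thresholding (PGOT) solves sparse least-squares problems with a search direction that keeps only the $q$ largest entries of the gradient. We determine what this truncation costs in measurements. The matrix is a normalized Gaussian matrix with $\Theta(k\log(n/k))$ rows, the signal is a fixed vector with $k$ nonzero entries $\pm1$, both $k$ and $n/k$ tend to infinity, and $k\le q=k(n/k)^{\beta+o(1)}$ with $\beta<1$. Below $(2-\varepsilon)k\log(n/q)$ measurements, every method that reaches the matrix only through the columns selected by partial gradients needs a positive power of $n/k$ iterations, however much it computes between them. For $q\ge2k$ we find the exact exponent. Above $(2+\varepsilon)k\log(n/q)$ measurements, PGOT converges linearly and is stable under small noise, so it attains the threshold of the whole class. Its convex relaxations PGROT and PGROTP do not share this gain. With unit stepsize, their threshold for a dimension-free linear rate, valid for all choices of the subproblem minimizers, is $2k\log(n/k)$ for every $\beta$.

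\medskip\noindent\textbf{Keywords} Sparse optimization $\cdot$ Optimal $k$-thresholding $\cdot$ Partial gradient method $\cdot$ Lower bound $\cdot$ Phase transition
\end{abstract}

\section{Introduction}

The recovery of a $k$-sparse signal $x^*\in\mathbb{R}^n$ from measurements $y=Ax^*+\eta\in\mathbb{R}^m$ is commonly posed as
\[
\min_{x}\left\{\tfrac12\|y-Ax\|^2:\ \|x\|_0\le k\right\}.
\]
The main approaches are convex optimization \cite{DT,Wain}, greedy pursuits such as CoSaMP \cite{NT} and subspace pursuit (SP) \cite{DM}, and thresholding methods such as IHT \cite{BD} and HTP \cite{Fou}. Within the last group, Zhao \cite{Zhao} introduced the optimal $k$-thresholding operator $\mathcal{Z}^{\#}_k$, which keeps the $k$ entries of a vector that fit the measurements best (see also \cite{ZL}). Meng, Zhao and Ko\v{c}vara \cite{MZK} combined it with a truncated gradient:
\[
x^{p+1}=\mathcal{Z}^{\#}_k\left(x^p+\HH_q\left(A^T(y-Ax^p)\right)\right).
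\]
This is the PGOT algorithm. They also proposed a convex relaxation, PGROT, and its pursuit version, PGROTP. For $q\ge2k$ they proved linear error bounds for all three, provided that the restricted isometry constant $\delta_{3k}$ is below a number of order $k/q$. For Gaussian matrices the usual estimate \cite{FR} turns this into a requirement of order $(q/k)^2k\log(n/k)$ measurements. Recent work on scaled gradients \cite{MZ} also gives sufficient conditions of restricted isometry type. We ask how few measurements any such guarantee could need, and how that number depends on $q$.

Throughout the paper, $A$ has independent $\mathcal{N}(0,1/m)$ entries, $x^*$ does not depend on $A$, $q\ge k$, and
\begin{equation}\label{regime}
k\to\infty,\qquad N:=\frac nk\to\infty,\qquad \frac{m}{2k\log N}\to\alpha\in(0,\infty),\qquad \frac{\log(q/k)}{\log N}\to\beta\in[0,1).
\end{equation}
We call $x^*$ \emph{flat} if it has exactly $k$ nonzero entries, all equal to $\pm1$. For flat signals and exact measurements we prove that the following statements hold with probability tending to one.
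\begin{enumerate}
\item If $\alpha+\beta+\theta<1$, a partial gradient method (Definition \ref{def}) finds only $o(k)$ correct indices in $N^\theta$ iterations. If $\theta>0$, $\alpha+\beta+\theta>1$ and $q\ge2k$, some such method has relative error $o(1)$ after $N^\theta$ iterations.
\item PGOT converges linearly as soon as $\alpha>1-\beta$. Its threshold is therefore $2k\log(n/q)$, and no partial gradient method has a dimension-free linear rate below it.
\item PGROT and PGROTP converge linearly if $\alpha>1$. If $\alpha<1$, some choice of the subproblem minimizers keeps the relative error at least $1-o(1)$ for any fixed number of iterations. For PGROT with $\beta>0$ it does so forever.
\end{enumerate}
Thus the requirement of PGOT decreases with $q$, and the convex relaxation raises it by the factor $1/(1-\beta)$. The upper bounds also allow small noise and unequal magnitudes, with a correspondingly larger $\alpha$. Unlike the bounds of \cite{MZK}, they are not uniform over signals. The lower bounds apply all the more to uniform guarantees.

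Thresholds near $2k\log(n/k)$ are known for $\ell_1$-minimization \cite{DT} and for approximate message passing (see \cite{Tak}). The value $2k\log(n-k)$ appears for support recovery by the Lasso \cite{Wain} and by orthogonal matching pursuit \cite{FlR}. The closest hardness results are the overlap gap property of Gamarnik and Zadik \cite{GZ}, which holds below a small multiple of $k\log n$, and the low-degree bounds of Bandeira et al.\ \cite{FP}, who also show that thresholding correlations gives approximate recovery for $\alpha>1$. Lower bounds for general first-order methods \cite{CMW} treat a fixed number of iterations in proportional dimensions. The first step of PGOT is a case of screening followed by selection, an idea of Fan and Lv \cite{FL}. The main point of our lower bound is that it has the exact constant and survives polynomially many adaptive screening steps. Since PGOT solves a binary program in each iteration, its success for $\alpha<1$ does not conflict with the conjectured hardness of that regime.

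Section 2 describes the algorithms, Section 3 contains the results and proofs, and Section 4 concludes.

\subsection{Notations}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\hat v=v/\|v\|$. The vector of ones is $\one$, and $\otimes$ is the entrywise product. For an index set $J$ with complement $\overline J$, the vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere, and $A_J$ is the corresponding column submatrix. The set $\LL_s(v)$ indexes the $s$ largest magnitudes of $v$, with ties resolved by index, and $\HH_s(v)=v_{\LL_s(v)}$. We put $S=\supp(x^*)$, denote the columns of $A$ by $a_j$, and set
\[
c_j=\sqrt k\,a_j,\qquad \gamma=\sqrt{1/\alpha},\qquad \gamma_q=\sqrt{(1-\beta)/\alpha}.
\]
For a fixed unit vector $v$ and fixed $t>0$ we have $\mathbb{P}(\ip{c_j}{v}>t)=N^{-\alpha t^2+o(1)}$. So $\gamma$ and $\gamma_q$ are the typical sizes of the $k$th and $q$th largest of these correlations.

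``With high probability'' (w.h.p.) means with probability tending to one under \eqref{regime}, and $n$ is always taken large enough. A term $o(\cdot)$ is bounded w.h.p.\ by a deterministic sequence of that order. A statement that holds w.h.p.\ for each fixed $\varepsilon>0$ also holds when $\varepsilon\to0$ slowly enough.

\section{Algorithms}

The three algorithms of \cite{MZK} start from $x^0=0$. At $x^p$ they form
\[
u^p=x^p+\HH_q\left(A^T(y-Ax^p)\right),\qquad z^p=w^p\otimes u^p,
\]
where $w^p$ minimizes $\|y-A(w\otimes u^p)\|$ subject to $\one^Tw=k$ and one further constraint.
\begin{itemize}
\item \textbf{PGOT} requires $w\in\{0,1\}^n$ and sets $x^{p+1}=z^p$.
\item \textbf{PGROT} requires $w\in[0,1]^n$ and sets $x^{p+1}=\HH_k(z^p)$.
\item \textbf{PGROTP} requires $w\in[0,1]^n$ and takes for $x^{p+1}$ the least-squares solution on $S^{p+1}=\supp\HH_k(z^p)$.
\end{itemize}
The minimizer $w^p$ need not be unique. A \emph{run} is the sequence produced by some choice of minimizers, and the guarantees of \cite{MZK} cover every run. Since $u^p$ has at most $k+q\le n-k$ nonzero entries, surplus weight can be put on its zeros. Hence $\one^Tw=k$ may be replaced by $\one^Tw\le k$ without changing the possible vectors $z^p$.

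Our first lower bound concerns a much larger class.

\begin{definition}\label{def}
In iteration $p=0,1,\dots$, a \emph{partial gradient method} chooses a nonzero vector $r^p\in\mathbb{R}^m$ as a measurable function of $y$, of the answers received so far, and of a random seed independent of $A$. It receives as answer the set $\Omega^p=\LL_q(A^Tr^p)$ and the columns $a_j$, $j\in\Omega^p$. Its iterate $x^{p+1}$ is supported in $\Omega^0\cup\dots\cup\Omega^p$.
\end{definition}

Time and memory are unrestricted, and $r^p$ need not be a residual. The three algorithms above belong to this class, with any rules for stepsizes and minimizers that use only the data received. (If a residual vanishes, any $r^p$ may be used.) So do IHT, HTP, CoSaMP and SP started at zero, with $q=2k$.

\section{Lower Bounds and Convergence Analysis}

We begin with three probabilistic lemmas.

\begin{lemma}\label{wedge}
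Fix $0<R<\gamma$, $\varepsilon>0$ and $0<\chi<1-\alpha R^2$. W.h.p., every intersection of at most two open half-spaces that contains an open ball of radius $\varepsilon$ with centre of norm at most $R$ contains more than $kN^\chi$ of the vectors $c_j$, $j\notin S$. In particular, for fixed $0<t<\gamma_q$, w.h.p.
\begin{equation}\label{crowd}
\#\{j\notin S:\ip{c_j}{v}>t\}>q\quad\text{for every unit vector }v.
\end{equation}
\end{lemma}

\begin{proof}
Membership in such a set depends only on the projection onto a plane, where the set contains a disc of radius $\varepsilon$ with centre of norm at most $R$. The centred disc has probability $1-o(1)$. By its symmetry, the shift multiplies this by at least $e^{-R^2m/(2k)}$. So each set has probability at least $\mu_0=N^{-\alpha R^2-o(1)}$.

We use Vapnik's relative deviation inequality \cite{AST}, \cite[Theorem 5.1]{BBL}. For $\ell$ independent samples from $\mu$, with empirical measure $\mu_\ell$, and a class of sets with shatter function $\mathbb{S}$,
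\[
\mathbb{P}\left(\exists W:\ \mu(W)-\mu_\ell(W)>s\sqrt{\mu(W)}\right)\le4\,\mathbb{S}(2\ell)\,e^{-\ell s^2/4}.
\]
Here $\ell=n-k$, and Sauer's lemma gives $\log\mathbb{S}(2\ell)\le2(m+1)\log\frac{2e\ell}{m+1}=O(k\log^2N)=o(\ell\mu_0)$. Taking $s=\sqrt{\mu_0}/2$ shows that w.h.p.\ each of our sets contains at least $\ell\mu_0/2>kN^\chi$ samples. For \eqref{crowd}, take $t<R<\gamma_q$, $\varepsilon=R-t$ and $\beta<\chi<1-\alpha R^2$.
\end{proof}

\begin{lemma}\label{sv}
The following statements hold w.h.p.
\begin{enumerate}
\item[(i)] $C_0^{-1}\|v\|\le\|Av\|\le C_0\|v\|$ for all $2k$-sparse $v$, where $C_0$ depends only on $\alpha$.
\item[(ii)] Fix $0<\delta\le1/2$, and let $\sigma=\sigma(\alpha,\delta)\in(0,\delta^2]$ be small enough. For all $U\supseteq S$ with $|U\setminus S|\le\sigma k$, all $v$ supported in $U$, and all $J\subseteq\overline U$ with $|J|=j\ge1$,
\[
\|(A^TAv-v)_U\|\le\delta\|v\|,\qquad
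\|(A^TAv)_J\|\le\left(\sqrt{\frac{2j\log(n/j)}{m}}+\delta\sqrt{\frac jk}+\delta\right)\|Av\|.
\]
\item[(iii)] Let $\beta>0$ and fix $t>\gamma_q$. For every unit vector $v$, all indices $j$ with $|\ip{c_j}{v}|>t$ belong to $\LL_q(A^Tv)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An $\ell\times j$ standard Gaussian matrix has norm at most $\sqrt\ell+\sqrt j+s$, and for $j\le\ell$ has least singular value at least $\sqrt\ell-\sqrt j-s$. Each bound fails with probability at most $e^{-s^2/2}$ \cite[Theorem 9.26]{FR}.

(i) There are at most $e^{(1+o(1))m/\alpha}$ supports, so $s^2=4m/\alpha$ gives an upper bound $C$. For fixed $0<c<1$, the $2k$-sparse unit vectors have a net of precision $c/C$ on each support, of total size at most $e^{(1+o(1))m/\alpha}$. For each net point, $\mathbb{P}(\|Av\|\le2c)\le(2\sqrt e\,c)^m$. A union bound with $c$ small gives the lower bound $c$.

(ii) There are at most $e^{\sigma m/\alpha}$ sets $U$, so $s^2=4\sigma m/\alpha$ gives the first inequality for small $\sigma$. Let the columns of $Q$ be an orthonormal basis of the range of $A_U$. Given $A_U$, the matrix $\sqrt m A_J^TQ$ is standard Gaussian. A union bound over $U$, $j$ and $J$ with $s^2=2j\log(n/j)+4j+4\sigma m/\alpha$ yields
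\[
\|A_J^TQ\|\le\sqrt{2j\log(n/j)/m}+3\sqrt{j/m}+\sqrt{2k/m}+2\sqrt{\sigma/\alpha}.
\]
This suffices because $k/m\to0$.

(iii) With $s^2=2q\log(n/q)+4q$ and $k/q\to0$ we get $\sqrt{k/q}\,\|A_J\|\le\gamma_q+o(1)$ for all $|J|=q$. So fewer than $q$ indices satisfy $|\ip{c_j}{v}|>t$.
\end{proof}

A vector $w\in[0,1]^n$ with $\one^Tw\le s$, where $s$ is an integer, is a convex combination of vectors $\one_J$ with $J\subseteq\supp(w)$ and $|J|\le s$. For $s\le k$, part (i) therefore gives
\begin{equation}\label{hull}
\|w\otimes u\|+\|A(w\otimes u)\|\le(1+C_0)\max\{\|u_J\|:J\subseteq\supp(w),\ |J|\le s\}.
\end{equation}

\begin{lemma}\label{BL}
Let $X$ be an isotropic Gaussian vector with variance $\varsigma^2$ on an affine subspace, conditioned on a convex set of positive probability. Then $\mathbb{P}(|\ip{X-\mathbb{E}X}{v}|>t)\le2e^{-t^2/(2\varsigma^2)}$ for $\|v\|\le1$ and $t>0$.
\end{lemma}

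\begin{proof}
By the Brascamp--Lieb inequality \cite{BrL}, $\ip Xv$ has variance at most $\varsigma^2$ under any density that is this Gaussian density times a log-concave function. Exponential tilts have the same form. So the logarithmic moment generating function has second derivative at most $\varsigma^2$, and Chernoff's bound applies.
\end{proof}

\subsection{Main result for general partial gradient methods}

The columns indexed by $S$ are not independent given $y$, and every answer reveals something about all of them. We expose them gradually, in such a way that the information about the hidden ones remains convex and symmetric.

\begin{theorem}\label{lower}
Assume \eqref{regime}, let $x^*$ be flat and $\eta=0$. Let $\theta>0$ satisfy $\alpha+\beta+\theta<1$, and put $T=\lceil N^\theta\rceil$. For every partial gradient method, w.h.p.
\[
|S\cap(\Omega^0\cup\dots\cup\Omega^{T-1})|=o(k).
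\]
In particular, $\|x^p-x^*\|\ge(1-o(1))\|x^*\|$ for all $p\le T$.
\end{theorem}

\begin{proof}
After changing the signs of columns we may assume $x^*=\one_S$. Since $\alpha(\gamma_q^2-1)=1-\beta-\alpha>\theta$, we can fix $1<s<t<\gamma_q$ such that $\lambda=\sqrt{t^2-s^2}$ satisfies $\alpha\lambda^2>\theta$. Fix any $0<\phi<1/2$ with $\lambda-4\sqrt\phi>\sqrt{\theta/\alpha}$.

For $i\in S$ write $c_i=s_i\hat y+b_i$ with $b_i\perp y$. Given $y$, the families $(s_i)$ and $(b_i)$ are independent. Each $s_i$ is Gaussian with mean $\|y\|/\sqrt k=1+o(1)$ and variance at most $k/m$. The family $(b_i)$ is isotropic Gaussian with variance $k/m$ on the subspace $\{b_i\perp y,\ \sum_ib_i=0\}$.

Let $\mathcal{F}$ be generated by $y$, the $s_i$, the columns outside $S$ and the seed. Let $R_0=\{i\in S:|s_i|>s\}$, and let $\mathcal{E}\in\mathcal{F}$ be the event that \eqref{crowd} holds and $|R_0|\le\phi k/2$. This event holds w.h.p.

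Let $v^p$ be the normalized component of $r^p$ orthogonal to $y$, with $v^p=0$ if that component vanishes. Define
\[
R_{p+1}=R_p\cup\{i\in S:|\ip{b_i}{v^p}|>\lambda\},
\]
and let $\mathcal{F}_p$ be generated by $\mathcal{F}$, the sets $R_0,\dots,R_p$ and the vectors $b_i$, $i\in R_p$. For $i\in S\setminus R_{p+1}$, the Cauchy--Schwarz inequality gives $|\ip{c_i}{r^p}|\le\sqrt{s^2+\lambda^2}\,\|r^p\|=t\|r^p\|$. Hence on $\mathcal{E}$ we have
\[
\Omega^p\cap S\subseteq R_{p+1},
\]
and the answer in iteration $p$ can be computed from the columns in $\overline S\cup R_{p+1}$. By induction, $r^p$ is $\mathcal{F}_p$-measurable on $\mathcal{E}$.

Fix the data generating $\mathcal{F}_p$, on $\mathcal{E}$ and with $R_p\ne S$. Replaying the method shows that the hidden vectors $b_i\perp y$, $i\in S\setminus R_p$, are consistent with these data exactly when
\[
\sum_{i\in S\setminus R_p}b_i=-\sum_{i\in R_p}b_i,\qquad |\ip{b_i}{v^\ell}|\le\lambda\quad(i\in S\setminus R_p,\ \ell<p).
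\]
Their conditional law is thus of the type in Lemma \ref{BL}, with $\varsigma^2=k/m$. It is invariant under permutations of $S\setminus R_p$. So every hidden vector has conditional mean $-\sum_{i\in R_p}b_i/(k-|R_p|)$.

Let $\mathcal{E}_p\in\mathcal{F}_p$ be the event that $\mathcal{E}$ holds, $|R_p|\le\phi k$ and $\|\sum_{i\in R_p}b_i\|\le2\sqrt\phi\,k$. On $\mathcal{E}_p$ the conditional mean has norm at most $4\sqrt\phi$. Lemma \ref{BL} gives
\[
\mathbb{E}\sum_{p<T}1_{\mathcal{E}_p}|R_{p+1}\setminus R_p|\le2kT\exp\left(-\frac m{2k}(\lambda-4\sqrt\phi)^2\right)=o(k).
\]
So w.h.p.\ the sum is at most $\phi k/2$, the event $\mathcal{E}$ holds, and $\|A_S\|\le2$. In that case $|R_p|\le\phi k$ implies $\mathcal{E}_p$, because $\|\sum_{i\in R_p}b_i\|\le\sqrt k\,\|A_S\|\sqrt{|R_p|}$. Induction on $p$ now gives $|R_T|\le\phi k$. Since $\phi$ is arbitrarily small, the theorem follows.
\end{proof}

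With $\beta=0$, the theorem shows that IHT, HTP, CoSaMP and SP need at least $N^{1-\alpha-o(1)}$ iterations on flat signals when $\alpha<1$.

\subsection{Main results for PGOT}

For the upper bounds we assume, with a fixed $\kappa\ge1$, that
\begin{equation}\label{signal}
|S|=k,\qquad |x_i^*|\ge1\ \ (i\in S),\qquad \|x^*\|^2\le\kappa k.
\end{equation}
Flat signals are the case $\kappa=1$. In the upper bounds, the constants in $O(\cdot)$ depend only on $\alpha,\beta,\kappa$. The first lemma bounds what the truncation discards.

\begin{lemma}\label{trunc}
Suppose Lemma \ref{sv}(i) and (ii) hold with parameters $\delta,\sigma$. Let $x$ be $k$-sparse, and suppose $W=\supp(x)\setminus S$ has at most $\sigma k/2$ elements. Put
\[
h=x^*-x,\quad g=A^T(y-Ax),\quad \Omega=\LL_q(g),\quad u=x+g_\Omega,\quad D=S\setminus\Omega,\quad E=\delta\|h\|+\|\eta\|.
\]
Then:
\begin{enumerate}
\item[(a)] $\|g_J\|=O(E)$ for $J\subseteq\overline\Omega$ with $|J|\le\sigma k$;
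\item[(b)] $\|u_S-x^*\|\le\|g_D\|+O(E)$, and $\|u_J\|=O(E)$ for $J\subseteq\overline S$ with $|J|\le\sigma k/2$;
\item[(c)] $\|g_J\|\le\gamma\sqrt{|J|/k}\,\|h\|+O(E)$ for $J\subseteq\overline{S\cup W}$ with $|J|\le k$;
\item[(d)] $\|g_D\|\le\gamma_q\sqrt{|D|/k}\,\|h\|+O(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{sv}(i), $\|\HH_k(g)\|=O(\|h\|+\|\eta\|)$. Entries outside $\Omega$ have magnitude at most $\|\HH_k(g)\|/\sqrt k$, and $\sigma\le\delta^2$, so (a) follows.

For $J$ as in (b), Lemma \ref{sv} gives $\|(g-h)_{S\cup W\cup J}\|=O(E)$. Now (b) follows from (a) and $u-x^*=(g-h)-g_{\overline\Omega}$. Part (c) follows from Lemma \ref{sv}, since $2j\log(n/j)\le2j\log N+k$ for $j\le k$.

For (d), note that $\Omega\setminus(S\cup W)$ has at least $q-k+|D|-|W|$ elements, and that the magnitudes of $g$ there dominate those on $D$. If $q\ge2k$, let $J$ be this whole set. Its size $j$ lies in $[q/4,q]$, and $\|g_D\|\le\sqrt{|D|/j}\,\|g_J\|$. Apply Lemma \ref{sv}(ii), using $2k\log(n/j)/m\to\gamma_q^2$, $j\ge k/2$ and $\|(A^T\eta)_J\|\le C_0\sqrt{\lceil j/k\rceil}\,\|\eta\|$.

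The case $q<2k$ arises for large $n$ only if $\beta=0$, that is, $\gamma_q=\gamma$. Then take $J\subseteq\Omega\setminus(S\cup W)$ of size $\max\{|D|-|W|,0\}$. By (a), $\|g_D\|\le\|g_J\|+O(E)$, and (c) applies.
\end{proof}

\begin{lemma}\label{local}
Assume \eqref{signal} and fix $\rho>\gamma_q$. There is $\tau>0$ such that, for every sufficiently small fixed $\zeta>0$, the following holds w.h.p. If $x$ is $k$-sparse and $\|x-x^*\|,\|\eta\|\le\zeta\sqrt k$, then every successor $x^+$ of $x$ under PGOT, PGROT or PGROTP satisfies
\[
\|x^+-x^*\|\le\rho\|x-x^*\|+\tau\|\eta\|.
\]
For vectors $x$ that are least-squares solutions on their supports, any fixed $\rho>0$ is allowed.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{trunc}, with $\delta$ chosen at the end and $\zeta$ small in terms of $\sigma$. That lemma applies because $|W|\le|S\setminus\supp(x)|\le\|h\|^2\le\zeta^2k$. Put $\Delta=\|u_S-x^*\|$. By (b) and (d), $\Delta\le\gamma_q\|h\|+O(E)$. If $x$ is a least-squares solution, then $g$ vanishes on $\supp(x)$, and (a) and (b) give $\Delta=O(E)$.

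Let $w$ be a minimizer, $z=w\otimes u$, and
\[
\omega=\sum_{j\notin S}w_j=\sum_{i\in S}(1-w_i),\qquad M=\max\{\|u_J\|:J\subseteq\overline S,\ |J|\le\lceil\omega\rceil\}.
\]
Since $\one_S$ is feasible, $\|A(z-x^*)\|\le\|A(u_S-x^*)\|+2\|\eta\|\le\Delta+O(E)$. By \eqref{hull} and Lemma \ref{sv}(ii),
\begin{equation}\label{boot}
\|z_{\overline S}\|=O(M),\qquad \|z_S-x^*\|\le\Delta+O(E+M).
\end{equation}
We first use the crude bound $M\le\|h\|+\|\HH_k(g)\|=O(\zeta\sqrt k)$. The identity $(1-w_i)x_i^*=(x_i^*-z_i)+w_i(u_i-x_i^*)$ then gives
\[
\omega\le\sqrt k\,(\|z_S-x^*\|+\Delta)=O(\zeta k).
\]
For small $\zeta$ this yields $\lceil\omega\rceil\le\sigma k/2$, and so $M=O(E)$ by (b). As $\|\HH_k(z)-z\|\le\|z_{\overline S}\|$, \eqref{boot} gives
\[
\|\HH_k(z)-x^*\|\le\Delta+O(E).
\]
For PGOT and PGROT, $x^+=\HH_k(z)$. For PGROTP, the set $S^+=\supp\HH_k(z)$ satisfies $|S^+\setminus S|\le|S\setminus S^+|\le\|\HH_k(z)-x^*\|^2\le\sigma k$. Also $\|A(x^+-x^*)\|\le\|A(\HH_k(z)-x^*)\|+2\|\eta\|$. Lemma \ref{sv}(ii) on $S\cup S^+$ again gives $\|x^+-x^*\|\le\Delta+O(E)$. Choosing $\delta$ small completes the proof.
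\end{proof}

\begin{theorem}\label{pgot}
Assume \eqref{regime}, \eqref{signal} and $\alpha>\kappa(1-\beta)$. For every $\rho\in(\gamma_q,1)$ there are constants $\nu,\tau>0$ such that w.h.p., for all $\eta$ with $\|\eta\|\le\nu\sqrt k$, every run of PGOT satisfies
\begin{equation}\label{bound}
\|x^p-x^*\|\le\rho^p\|x^*\|+\frac{\tau}{1-\rho}\|\eta\|\qquad(p\ge0).
\end{equation}
\end{theorem}

\begin{proof}
Take $\tau$ and $\zeta\le\rho$ from Lemma \ref{local}, and require $\nu\le\zeta$ and $\tau\nu\le(1-\rho)\zeta$. Then a run that enters the ball of radius $\zeta\sqrt k$ about $x^*$ stays there. So \eqref{bound} follows once $\|x^1-x^*\|\le\zeta\sqrt k$.

Apply Lemma \ref{trunc} at $x=0$ with $\delta=\nu$, so that $E=O(\nu\sqrt k)$. Since $\|g_S-x^*\|=O(E)$ and $\sqrt{|D|}\le\|x_D^*\|$, part (d) gives
\[
\|x_D^*\|\le\|g_D\|+O(E)\le\gamma_q\sqrt\kappa\,\|x_D^*\|+O(E).
\]
As $\gamma_q\sqrt\kappa<1$, both $\|x_D^*\|$ and $\|g_D\|$ are $O(E)$. By (b) and the feasibility of $\one_S$,
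\begin{equation}\label{first}
\|u^0_S-x^*\|=O(\nu\sqrt k),\qquad \|y-Az^0\|=O(\nu\sqrt k).
\end{equation}
The vector $x^1=z^0$ is $k$-sparse, so Lemma \ref{sv}(i) gives $\|x^1-x^*\|=O(\nu\sqrt k)$. Take $\nu$ small.
\end{proof}

\subsubsection{Application to the trade-off between measurements and iterations}

Lemma \ref{local} also helps to show that the exponent in Theorem \ref{lower} is exact.

\begin{theorem}\label{trade}
Assume \eqref{regime} and $q\ge2k$, let $x^*$ be flat and $\eta=0$. Let $\theta>0$ satisfy $\alpha+\beta+\theta>1$, and put $T=\lceil N^\theta\rceil$. There is a partial gradient method, not depending on $x^*$, that w.h.p.\ has $\|x^T-x^*\|=o(\|x^*\|)$ and reaches $x^*$ after $O(\log k)$ further iterations.
\end{theorem}

\begin{proof}
Since $1+\theta/\alpha>\gamma_q^2$, we can fix $s>0$ and $t$ with $\alpha s^2<\theta$ and $\gamma_q<t<\sqrt{1+s^2}$. For $p<T$ choose $r^p=(\hat y+sv^p)/\sqrt{1+s^2}$, where the $v^p$ are independent uniform unit vectors orthogonal to $y$.

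For the analysis assume $x^*=\one_S$, fix $i\in S$, and write $c_i=s_i\hat y+b_i$ as before. W.h.p.\ $s_i=1+o(1)$ and $\|b_i\|=(1+o(1))\sqrt k$. Given such $y$ and $c_i$, each event $\ip{b_i}{v^p}>s$ has probability $N^{-\alpha s^2+o(1)}$. Indeed, $v^p$ is a normalized Gaussian vector, and the norm of that Gaussian deviates from its typical value by a fixed factor only with probability $e^{-cm}$, which is below every power of $1/N$. So w.h.p.\ one of these events occurs, and then $\ip{c_i}{r^p}>t$.

The first $r^p$ with this property is independent of the columns outside $S$. The expected number of those columns with $|\ip{c_j}{r^p}|>t$ is $kN^{1-\alpha t^2+o(1)}=o(q)$. As $q\ge2k$, w.h.p.\ $i\in\Omega^p$. By Markov's inequality, $Q=\bigcup_{p<T}\Omega^p$ w.h.p.\ misses only $o(k)$ elements of $S$.

Let $x^T$ minimize $\|y-Ax\|$ over $k$-sparse vectors supported in $Q$. Comparison with $x^*_Q$ and Lemma \ref{sv}(i) give $\|x^T-x^*\|=o(\sqrt k)$. Continue with PGROTP steps. By Lemma \ref{local}, each one halves the error. Once the error is below $1$, the iterate is the least-squares solution on $S$, which is $x^*$.
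\end{proof}

\subsection{Main results for PGROT}

The local analysis is the same for all three algorithms. They differ in the first iteration, where the relaxed vector $z^0$ need not be sparse.

\begin{theorem}\label{relaxed}
Assume \eqref{regime}, \eqref{signal} and $\alpha>\kappa$. Then the conclusion of Theorem \ref{pgot} holds for PGROT and for PGROTP.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{pgot} applies up to \eqref{first}. Drop the superscript $0$, and put $\omega=\sum_{j\notin S}w_j$ and $\omega'=\sum_{i\in S}(1-w_i)(x_i^*)^2\ge\omega$. Since $u=\HH_q(A^Ty)$, \eqref{first} gives
\[
\sum_jw_ju_j^2=\ip y{Az}\ge\|x^*\|^2-O(\nu k),\qquad \sum_{i\in S}w_iu_i^2\le\|x^*\|^2-\omega'+O(\nu k).
\]
Writing $w_{\overline S}$ as a convex combination of binary vectors and using Lemma \ref{trunc}(c), we get
\[
\|z_{\overline S}\|^2\le\sum_{j\notin S}w_ju_j^2\le\gamma^2\kappa\,\omega+O(\nu k).
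\]
As $\gamma^2\kappa<1$, these inequalities force $\omega'=O(\nu k)$. Moreover $\|z_S-x^*\|\le\sqrt{\omega'}+\|u_S-x^*\|$. Hence $\|\HH_k(z)-x^*\|\le2\|z-x^*\|=O(\sqrt{\nu k})$. By Lemma \ref{sv}(i), the pursuit step preserves a bound of this order. For small $\nu$ we obtain $\|x^1-x^*\|\le\zeta\sqrt k$, as required.
\end{proof}

When $\alpha<1$ and $\beta>0$, the relaxed subproblem can fit $y$ with many tiny coefficients. The next lemma makes this precise. It is a variant, with constraints on the coefficients, of Gluskin's theorem \cite{Glu} that a Gaussian polytope contains a large ball.

\begin{lemma}\label{rep}
Let $\beta>0$ and fix $0<\varepsilon<1$. There is $\chi>0$ such that the following holds w.h.p. Let $|F|\le2k$, let $r,v\in\mathbb{R}^m$ be nonzero vectors with
\begin{equation}\label{margin}
\gamma\ip{\hat v}{\hat r}\ge\gamma_q+\varepsilon,\qquad \|v\|^2\le(1-\varepsilon)\gamma^2\ip vr,
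\end{equation}
and put $g=A^Tr$. Then some $w\in[0,1]^n$ supported in $\LL_q(g)\setminus F$ satisfies
\[
\one^Tw\le k,\qquad A(w\otimes g)=v,\qquad \|w\otimes g\|_\infty\le N^{-\chi}\|v\|/\sqrt k.
\]
\end{lemma}

\begin{proof}
Choose $\varepsilon'>0$ so small that $R=\gamma-2\varepsilon'>0$ satisfies
\[
R\psi-2\varepsilon'\ge\gamma_q+\varepsilon/2,\qquad R(R\psi-2\varepsilon')\ge(1-\varepsilon)\gamma^2\psi
\]
whenever $(\gamma_q+\varepsilon)/\gamma\le\psi\le1$. Put $\psi=\ip{\hat v}{\hat r}$ and $J=\{j\notin F:\ip{c_j}{\hat r}>R\psi-2\varepsilon'\}$. By Lemma \ref{sv}(iii), $J\subseteq\LL_q(g)$.

For each unit vector $f$, the set $\{c:\ip c{\hat r}>R\psi-2\varepsilon',\ \ip cf>R\ip{\hat v}f\}$ contains the open ball of radius $\varepsilon'$ about $R\hat v+\varepsilon'f$. By Lemma \ref{wedge}, it contains at least $kN^{2\chi}$ vectors $c_j$ with $j\in J$, for some fixed $\chi>0$. Averaging these vectors shows that no hyperplane separates $R\hat v$ from the compact convex set
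\[
\Big\{\sum_{j\in J}\lambda_jc_j:\ \sum_{j\in J}\lambda_j=1,\ 0\le\lambda_j\le N^{-2\chi}/k\Big\}.
\]
So $R\hat v$ has such a representation. Put $w_j=\lambda_j\sqrt k\,\|v\|/(Rg_j)$ on $J$, which gives $A(w\otimes g)=v$. Since $g_j>(R\psi-2\varepsilon')\|r\|/\sqrt k$, \eqref{margin} gives $w_j\le k\lambda_j$. The remaining claims follow.
\end{proof}

\begin{theorem}\label{pgrot}
Assume \eqref{regime} with $\alpha<1$ and $\beta>0$, let $x^*$ be flat and $\eta=0$. W.h.p., PGROT has a run with $\sup_p\|x^p\|=o(\|x^*\|)$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ with $\gamma>\gamma_q+\varepsilon$ and $(1-\varepsilon)\gamma^2>1$, and take $\chi$ from Lemma \ref{rep}. Suppose $\|x^p\|\le N^{-\chi}\|y\|$, as is true for $p=0$. By Lemma \ref{sv}(i), \eqref{margin} holds for $v=y$ and $r=y-Ax^p$. Lemma \ref{rep} with $F=\supp(x^p)$ gives weights with $Az^p=y$, which are therefore optimal. For them, $\|x^{p+1}\|\le\sqrt k\,\|z^p\|_\infty\le N^{-\chi}\|y\|$.
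\end{proof}

\subsection{Main result for PGROTP}

The pursuit step enlarges tiny coefficients again, so the preceding argument does not apply to PGROTP. We construct instead a false support that almost reproduces itself. The analysis reduces to the following planar fact.

\begin{lemma}\label{plane}
Let $0<\gamma_q<\gamma$ and $\gamma_1>\max\{1,\gamma^2/2\}$. In $\mathbb{R}^2$ put $X=(0,\gamma_1)$, $Y=(1,\gamma_1)$,
\[
K_0=\{v:\|v\|^2\le\gamma^2v_1,\ \gamma_q\|v\|\le\gamma v_1\},\qquad K=\operatorname{conv}(K_0\cup\{X\}).
\]
Let $Z$ be the point of $K$ nearest to $Y$, and put $d=Y-Z$ and $M=\ip dZ=\max_{v\in K}\ip dv$. Then $M>0$ and $Z\notin K_0$.
\end{lemma}

\begin{proof}
The convex set $K_0$ is the intersection of a cone and the disc with diameter from $0$ to $(\gamma^2,0)$. As $\gamma^2/2<\gamma_1$, the only point of $K$ at height $\gamma_1$ is $X$, so $d\ne0$. We have $d_1=\ip d{Y-X}=\|d\|^2+\ip d{Z-X}>0$, and hence $M\ge\gamma^2d_1>0$.

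Suppose $Z\in K_0$. Since $M>0$, the point $Z$ is nonzero and cannot be scaled up within $K_0$, so $\|Z\|^2=\gamma^2Z_1$. Projection onto $K$ is nonexpansive, so $\|Z-X\|\le\|Y-X\|=1<\gamma_1$. This reads $\gamma^2Z_1<2\gamma_1Z_2$. The tangent to the circle at $Z$ therefore meets the vertical axis at $tX$, where $t=\gamma^2Z_1/(2\gamma_1Z_2)\in(0,1)$. The upper arc from $Z$ to $(\gamma^2,0)$ lies in $K_0$ and leaves $Z$ in the direction $Z-tX$. Thus $\ip d{Z-tX}\le0$, which gives $M\le t\ip dX\le tM$, a contradiction.
\end{proof}

\begin{theorem}\label{pgrotp}
Assume \eqref{regime} with $\alpha<1$, let $x^*$ be flat and $\eta=0$. For every fixed $T$, w.h.p.\ PGROTP has a run with $\|x^p-x^*\|\ge(1-o(1))\|x^*\|$ for all $p\le T$.
\end{theorem}

\begin{proof}
If $\alpha<1-\beta$, Theorem \ref{lower} applies. So assume $\gamma_q\le1<\gamma$, which implies $\beta>0$, and let $x^*=\one_S$. If $\gamma\ge2$, put $\gamma_1=\sqrt2$. Otherwise fix $\gamma_1$ with $\max\{1,\gamma^2/2\}<\gamma_1<\gamma$. Put $s_j=\ip{c_j}{\hat y}$, and let $V$ consist of the $k$ indices $j\notin S$ for which $s_j$ is closest to $\gamma_1$. It suffices to construct a run with $|S^p\triangle V|=o(k)$ for $1\le p\le T$.

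\emph{Step 1: the set $V$.} Lemma \ref{wedge}, applied to slabs, gives $s_j=\gamma_1+o(1)$ uniformly on $V$. Let $B=(I-\hat y\hat y^T)A$. Since $V$ depends only on the $s_j$, the matrix $B_V$ is Gaussian on $y^\perp$, and its singular values are $1+o(1)$. So, uniformly for $v,v'$ supported in $V$ with norms $O(\sqrt k)$,
\begin{equation}\label{gram}
\ip{Av}y=\gamma_1\one^Tv+o(k),\qquad \ip{Av}{Av'}=\ip v{v'}+\frac{\gamma_1^2}{k}(\one^Tv)(\one^Tv')+o(k).
\end{equation}
Let $x^\circ=\xi\one_V$ be the multiple of $\one_V$ with the smallest residual, and put $r^\circ=y-Ax^\circ$ and $g^\circ=A^Tr^\circ$. Then $r^\circ\perp Ax^\circ$, and \eqref{gram} gives
\[
\xi=\frac{\gamma_1}{1+\gamma_1^2}+o(1),\quad \|r^\circ\|^2=\frac k{1+\gamma_1^2}+o(k),\quad \frac{\|Ax^\circ\|}{\|r^\circ\|}=\gamma_1+o(1),\quad \|g_V^\circ\|=o(\sqrt k).
\]
Let $\Pi$ be the orthogonal projection onto the plane spanned by $r^\circ$ and $Ax^\circ$. Take these two directions as coordinate axes, and write $[v]\in\mathbb{R}^2$ for $\Pi v/\|r^\circ\|$. Then
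\[
[r^\circ]=(1,0),\qquad [Ax^\circ]=(0,\gamma_1)+o(1),\qquad [y]=(1,\gamma_1)+o(1).
\]

Put $\pi_j=\Pi c_j$. The plane is also spanned by $y$ and $B\one_V$. For $j\notin S\cup V$, the component of $\pi_j$ along $y$ is $s_j$. Its other component is $\mathcal{N}(0,k/m)$, given $y$, $A_V$ and all the $s_j$. So sums of nonnegative functions of these $\|\pi_j\|$ have expectation at most that for $n$ planar Gaussian vectors of variance $k/m$. For $j\in S$, the vector $\pi_j-y/\sqrt k$ is centred Gaussian with variance at most $k/m$, given $y$ and the columns outside $S$. Markov's inequality now gives, for each fixed $\varepsilon>0$,
\begin{equation}\label{tails}
\sum_{j\in S}\|\pi_j-\hat y\|^2=o(k),\qquad \sum_{j\notin V:\ \|\pi_j\|>\gamma+\varepsilon}\|\pi_j\|^2=o(k).
\end{equation}
Since $|g_j^\circ|\le\|\pi_j\|\|r^\circ\|/\sqrt k$, it follows that
\begin{equation}\label{small}
\|g_J^\circ\|=o(\sqrt k)\quad\text{whenever}\quad|J\setminus V|=o(k).
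\end{equation}

\emph{Step 2: the first iteration.} Here $r=y$ and $u=u^0$. The vector $v=y$ satisfies \eqref{margin} with a fixed margin. So does $v=(y-tAu_V)/(1-t)$ for a small fixed $t>0$. Let $w'$ be given by Lemma \ref{rep} for this $v$ and $F=V$. The weights $t\one_V+(1-t)w'$ give $Az=y$ and are thus optimal. By Lemma \ref{sv}(iii), $V\subseteq\LL_q(A^Ty)$. The entries of $z$ are therefore $t\gamma_1+o(1)$ on $V$ and $o(1)$ elsewhere, so $S^1=V$.

\emph{Step 3: a later iteration.} Suppose $|S^p\triangle V|=o(k)$. Write $x=x^p$, $r=y-Ax$, $g=A^Tr$, $\Omega=\LL_q(g)$ and $u=u^p$. The vector $\bar x=x^\circ_{S^p}$ is within $o(\sqrt k)$ of $x^\circ$. The normal equations, Lemma \ref{sv}(i) and \eqref{small} give
\[
\|x-\bar x\|\le C_0^2\,\|(A^T(y-A\bar x))_{S^p}\|=o(\sqrt k).
\]
Hence $\|x-x^\circ\|$, $\|r-r^\circ\|$, $\|\HH_k(g-g^\circ)\|$ and $\|u_V-x^\circ\|$ are all $o(\sqrt k)$.

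If $\gamma\ge2$, then $[y]=(1,\sqrt2)+o(1)$. Since $\gamma/\sqrt3>1\ge\gamma_q$ and $3<\gamma^2$, the vector $v=y$ again satisfies \eqref{margin} with a fixed margin. Repeat Step 2 with $F=V\cup S^p$. This gives a minimizer with $\|z_V-tx^\circ\|=o(\sqrt k)$ and $\|z_{\overline V}\|_\infty=o(1)$, so $|S^{p+1}\triangle V|=o(k)$. From now on let $\gamma<2$. We show that every minimizer gives the same conclusion.

\emph{Step 4: reduction to the plane.} We use the notation of Lemma \ref{plane}. By \eqref{crowd}, $|\ip{c_j}{\hat r}|\ge\gamma_q-o(1)$ on $\Omega$. By Step 3 and \eqref{tails}, deleting $o(k)$ indices from $\Omega\setminus V$ leaves a set $\Lambda$ on which, uniformly,
\[
|(\pi_j)_1|\ge\gamma_q-o(1),\qquad \|\pi_j\|\le\gamma+o(1),\qquad \|\pi_j\|\le1+o(1)\ \text{ if }j\in S.
\]
Put $u^\circ=x^\circ+g^\circ_\Lambda$, a vector with bounded entries. Step 3 and \eqref{small} give $\|\HH_k(u-u^\circ)\|=o(\sqrt k)$. Let $w$ be a minimizer, $z=w\otimes u$ and $z^\circ=w\otimes u^\circ$. By \eqref{hull}, $\|z-z^\circ\|+\|A(z-z^\circ)\|=o(\sqrt k)$.

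Put $\mu=\one^Tw_V/k$. By \eqref{gram}, $\|\Pi A(w_V-\mu\one_V)\|=o(\sqrt k)$. Also $g_j^\circ\,\Pi a_j=\ip{\pi_j}{r^\circ}\pi_j/k$. Therefore
\begin{equation}\label{mix}
[Az]=\mu X+\sum_{j\in\Lambda}\frac{w_j}k\,\frac{\|\pi_j\|^2}{\gamma^2}\,P_j+o(1),\qquad P_j:=\frac{\gamma^2(\pi_j)_1}{\|\pi_j\|^2}\,\pi_j.
\end{equation}
Each $P_j$ lies on the circle $\|v\|^2=\gamma^2v_1$ and has $(P_j)_1/\|P_j\|\ge\gamma_q/\gamma-o(1)$, so it is within $o(1)$ of $K_0$. Since $0\in K_0$ and $\mu+\sum_{j\in\Lambda}w_j/k\le1$, the point $[Az]$ is within $o(1)$ of $K$.

Conversely, write $Z=\mu_0X+(1-\mu_0)v$ with $v\in K_0$. Moving $v$ slightly towards $(\gamma^2/2,0)$ makes both inequalities defining $K_0$ strict. Lemma \ref{rep} with $F=V\cup S^p$ then represents the corresponding vector of the plane by weights $w'$. The weights $\mu_0\one_V+(1-\mu_0)w'$ show that the optimal residual is at most $(\|d\|+o(1))\|r^\circ\|$. As $\|Y-v\|^2\ge\|d\|^2+\|v-Z\|^2$ for all $v\in K$, we conclude that
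\begin{equation}\label{opt}
[Az]=Z+o(1),\qquad \|(I-\Pi)Az\|=o(\sqrt k).
\end{equation}

Because $Z\notin K_0$, \eqref{mix} and \eqref{opt} show that $\mu$ is bounded away from zero. Taking the inner product of \eqref{mix} with $d$ and dividing by $M>0$ gives
\[
\sum_{j\in\Lambda}w_j(\gamma^2-\|\pi_j\|^2)\le o(k).
\]
So for some deterministic $\varepsilon_n\to0$, all but $o(k)$ of the weight on $\Lambda$ lies in
\[
G=\{j\notin S\cup V:\|\pi_j\|\ge\gamma-\varepsilon_n\}.
\]
By \eqref{hull}, the indices in $\Lambda\setminus G$ contribute $o(\sqrt k)$ to $z^\circ$ and to $Az^\circ$.

\emph{Step 5: the component outside the plane.} By the first moment bound in Step 1, w.h.p.\ $|G|\le kN^{o(1)}$. Let $\Pi'$ project onto the orthogonal complement of $y$ and the columns in $V$. Given $y$, $A_V$ and the $\pi_j$, each of $\Pi'A_G$ and $(I-\Pi)A_G$ is a Gaussian matrix with $(1-o(1))m$ rows. The set $G$ has only $e^{o(m)}$ subsets of size at most $2k$. So w.h.p.\ both matrices have restricted isometry constant $\delta_{2k}=o(1)$.

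The vector $z_G^\circ$ is a convex combination of $k$-sparse vectors of norm $O(\sqrt k)$ supported in $G$. Both matrices preserve the inner products of such vectors up to $o(k)$. Hence
\[
\|\Pi'Az_G^\circ\|^2=\|z_G^\circ\|^2+o(k),\qquad \|(I-\Pi)Az_G^\circ\|^2=\|z_G^\circ\|^2+o(k).
\]
By \eqref{opt} and $\Pi'A_V=0$, the first quantity is $o(k)$. So $\|z^\circ_G\|$ and $\|(I-\Pi)Az^\circ_G\|$ are $o(\sqrt k)$. Using \eqref{opt} once more,
\[
\min_t\|B(z_V^\circ-t\one_V)\|=\|(I-\Pi)Az_V^\circ\|=o(\sqrt k).
\]
Since $B_V$ is nearly isometric and $z_V^\circ$ has mean $\xi\mu$ on $V$, we obtain $\|z-\xi\mu\one_V\|=o(\sqrt k)$. The same bound holds for $\HH_k(z)$, and $\xi\mu$ is bounded away from zero. Thus $|S^{p+1}\triangle V|=o(k)$. Since $T$ is fixed, this completes the induction.
\end{proof}

Say that an algorithm has a \emph{linear-rate guarantee} if there are constants $C$ and $\rho<1$ such that, w.h.p., every run satisfies $\|x^p-x^*\|\le C\rho^p\|x^*\|$ for all $p$. Such a guarantee forces the relative error below $1/2$ after a fixed number of iterations. Theorems \ref{lower}, \ref{pgot} and \ref{relaxed}--\ref{pgrotp} therefore give the following result.

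\begin{corollary}
Assume \eqref{regime}, let $x^*$ be flat and $\eta=0$. PGOT has a linear-rate guarantee if $\alpha>1-\beta$, and no partial gradient method has one if $\alpha<1-\beta$. Each of PGROT and PGROTP has one if $\alpha>1$ and has none if $\alpha<1$.
\end{corollary}

\begin{table}[ht]\centering
\caption{Thresholds for a linear-rate guarantee on flat signals, in units of $k\log(n/k)$}
\begin{tabular}{|c|c|c|c|c|}\hline
$q$ & Best partial gradient method & PGOT & PGROT & PGROTP\\\hline
$k,\ 2k,\ 3k$ & $2$ & $2$ & $2$ & $2$\\\hline
$\sqrt{nk}$ & $1$ & $1$ & $2$ & $2$\\\hline
$k(n/k)^\beta$ & $2(1-\beta)$ & $2(1-\beta)$ & $2$ & $2$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

For a fixed flat signal and Gaussian measurements in the regime \eqref{regime}, the number of measurements that guarantees linear convergence of PGOT can be lowered to $2k\log(n/q)$ and no further. The limit is caused by the partial gradient itself. Below it, the best method in the class needs $(n/k)^{1-\alpha-\beta+o(1)}$ iterations to approximate the signal when $q\ge2k$. The relaxed algorithms stop at $2k\log(n/k)$, so their threshold gains nothing from a larger $q$.

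The critical values $\alpha=1-\beta$ and $\alpha=1$ are not treated here. For $1-\beta\le\alpha<1$ our negative results use particular minimizers of the relaxed subproblem, and for PGROTP they cover only a fixed number of iterations. The behaviour of a prescribed solver in that range remains open, as does the threshold of PGOT for signals with widely varying magnitudes.

\end{document}
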